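# How Wide Must a Proxy Be? Data-Uniform μP Theory with Applications to Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Small proxy networks are used to choose the training data of large ones. Finite-width theory for the Maximal Update Parameterization (μP) fixes the data before the initialization is drawn, whereas data selected on a proxy depend on its initialization. In this paper, we prove that one initialization serves all datasets at once. Consider networks of any fixed depth with a smooth Lipschitz activation, trained for a fixed number of steps on inputs from a pool of Gaussian width $w$. A network of width $m$ stays within $\widetilde O((1+w)/\sqrt m)$ of its infinite-width limit, simultaneously for every choice of examples, labels, weights and order. For bounded activations, an average of $R$ such networks achieves $\widetilde O((1+w)/\sqrt{mR}+1/m)$. These rates are optimal up to logarithms for every pool. Thus a proxy needs width of order $\log N$ to select among $N$ examples, and of order $d$ to synthesize examples in $\mathbb R^d$. With quadratic activation and $T$ steps, uniform accuracy instead requires width at least of order $w^{2^{T+1}}$. As an application, we bound the regret of a fresh target network trained on data optimized on the proxy.

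## 1 Introduction

The training data of large models are often chosen with small ones. Proxy models are used to reweight domains (Xie et al., 2023; Fan et al., 2024) and to select individual examples (Engstrom et al., 2024). This practice rests on *small-to-large generalization*, the observation that data affect models of different sizes in similar ways (Khaddaj et al., 2025). Under μP, training has a feature-learning limit as the width grows (Yang & Hu, 2021), which suggests an explanation: the proxy and the target are both close to that limit.

Anonymous (2026) ask how large the proxy must be. They prove an $\widetilde O(m^{-1/2})$ error bound for shallow linear and quadratic networks, and extend it to one explicit reweighting rule. Their main theorem assumes that the training sequence is independent of the initialization. They also note that their analysis gives neither global optimality of the learned weights nor a guarantee for a fresh target trained with them.

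The independence assumption is the obstacle. An optimizer that adjusts millions of example weights has far more freedom than the proxy has neurons, so it may fit the proxy's random initialization. This happens in dataset distillation: data optimized for one initialization can fail on another (Wang et al., 2018). Excluding it requires an approximation that holds *uniformly over the training data*.

We determine the size of this uniform error. It is governed by the Gaussian width of the pool $\mathcal X$ of allowed inputs,
$$w=w(\mathcal X):=\mathbb E\sup_{\xi\in\mathcal X}|G\cdot\xi|,\qquad G\sim N(0,I_d).$$
Our contributions are as follows.

- We prove a data-uniform bound for deep nonlinear networks with all layers trained (Theorem 4.1). The constants do not depend on the input dimension, the dataset size or any Gram matrix. The bound follows from a uniform master theorem for a class of tensor programs (Theorem D.1).
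- We prove a matching lower bound for every pool, width and number of seeds (Theorem 4.3). We also show that quadratic networks need far wider proxies, although they have the same error rate on fixed data (Theorem 4.4).
- We bound the regret of a fresh target against the best data in any prescribed class. We also obtain cross-width stability of leave-one-out influence and of adaptive domain weights at every depth (Proposition 4.5 and Section 6).

## 2 Related Work

**Maximal Update Parameterization.** Tensor Programs give the infinite-width limit of a fixed computation (Yang & Hu, 2021; Golikov & Yang, 2022), with error $m^{-1/2+o(1)}$ (Yang & Littwin, 2023). Wen et al. (2026) prove a central limit theorem that covers training of polynomial networks. Bordelon & Pehlevan (2023) derive $m^{-1/2}$ fluctuations and $m^{-1}$ bias perturbatively. Quantitative results also cover deep linear networks (Chizat et al., 2024), initialization and kernel training (Agazzi et al., 2026; Mosig García, 2026), and general first-order methods (Han, 2024; Reeves, 2025). Each concerns a computation specified in advance.

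**Uniform Finite-Width Bounds.** Two results are closest to ours. Altrock & Dereich (2026) prove convergence under μP uniformly over compact sets of *test inputs*, with fixed training batches. Proposition I.1 of Anonymous (2026) gives a $\sqrt{d/m}$ bound for two-layer linear networks. Its proof is uniform over training sequences, because the dynamics depend on the initialization through one covariance matrix. That reduction is not available for deep nonlinear networks.

**Small-to-Large Generalization.** Khaddaj et al. (2025) and the study *Do Wide Neural Networks Prefer the Same Training Data?* (2026) measure how data preferences transfer across scale. Ghosh et al. (2025) and Wen et al. (2026) analyze the transfer of a fixed number of hyperparameters. In data selection, the number of tuned quantities is unbounded.

## 3 Preliminaries and Notations

**Computation Model.** For $u,u'\in\mathbb R^n$, write $\langle u,u'\rangle=\frac1n\sum_iu_iu_i'$, $\|u\|=\langle u,u\rangle^{1/2}$ and $\|u\|_1=\frac1n\sum_i|u_i|$. The unnormalized Euclidean norm of an input is $|\xi|$. A network with $L$ hidden layers of width $m$ computes
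$$h^1=U\xi,\qquad x^l=\sigma(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad g(\xi)=\langle v,x^L\rangle .$$
At initialization all entries are independent. Those of $U$ and $v$ are $N(0,1)$, and those of $W^l$ are $N(0,1/m)$. The backward pass is
$$b^L=v,\qquad \delta^l=\sigma'(h^l)\odot b^l,\qquad b^{l-1}=(W^l)^\top\delta^l .$$

**Gradient descent on a recipe.** Let $\mathcal X$ be a nonempty subset of the unit ball of $\mathbb R^d$ that contains the training and validation inputs. Put $\mathcal Z=\mathcal X\times[-1,1]$. A *recipe* is a sequence $D=(\nu_0,\dots,\nu_{T-1})$ of finitely supported nonnegative measures on $\mathcal Z$, each of mass at most one. It specifies the examples, labels, weights, order and learning-rate schedule. The supports can be arbitrarily large.

With loss $\ell$, base learning rate $\eta$ and $\chi_t=\partial_g\ell(g_t(\xi),y)$, the μP updates are
$$U_{t+1}=U_t-\eta\!\int\!\chi_t\,\delta^1_t\xi^\top d\nu_t,\qquad
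W^l_{t+1}=W^l_t-\frac\eta m\!\int\!\chi_t\,\delta^l_t(x_t^{l-1})^\top d\nu_t,\qquad
v_{t+1}=v_t-\eta\!\int\!\chi_t\,x^L_t\,d\nu_t .$$

Call a smooth function $f$ *regular* if, for some $\kappa$, $\sup|\partial^\beta f|\le(1+|\beta|)^{\kappa|\beta|}$ for all $|\beta|\ge1$. We evaluate networks through a *score* $\phi(g,y)$.

**Assumption 3.1.** The functions $\sigma$, $\nabla\ell$ and $\nabla\phi$ are regular.

By Cauchy's estimates, the identity, tanh, erf, softplus, GELU and SiLU are regular. Admissible losses include the square loss $\frac12(g-y)^2$ and the cross-entropy $\log(2\cosh g)-yg$, with hard or smoothed labels. The score can be either loss, or $\pm g$.

**The proxy and its limit.** The proxy consists of $R\ge1$ independently initialized networks $g^1,\dots,g^R$, each trained separately. The same initializations are used for every recipe.

Golikov & Yang (2022) show that every scalar of a fixed tensor program converges almost surely to a constant, provided its nonlinearities are smooth with all derivatives polynomially bounded. For a fixed recipe, this defines the infinite-width output $\bar g_{t,D}$. For $z=(\xi,y)$, set
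$$F_{t,D}(z)=\frac1R\sum_{r=1}^R\phi\big(g^r_{t,D}(\xi),y\big),\qquad \bar F_{t,D}(z)=\phi\big(\bar g_{t,D}(\xi),y\big).$$
The *uniform error* is
$$\mathcal E=\max_{t\le T}\ \sup_D\ \sup_{z\in\mathcal Z}\ |F_{t,D}(z)-\bar F_{t,D}(z)| .$$
By continuity, all suprema can be taken over countable sets. In the main text, $C$ depends only on $L,T,\eta,\sigma,\ell,\phi$.

## 4 Theoretical Results for Data-Uniform μP

We first give the upper bound. We then show that its rate is optimal and that it fails for quadratic activation.

**Theorem 4.1 (Data-uniform μP concentration).** *Let Assumption 3.1 hold, and let $\varepsilon:=(1+w)/\sqrt{mR}\le1$. Suppose that $m\ge w^2$ or that $\sigma$ is bounded. Then*
$$\mathbb E\,\mathcal E\le C\varepsilon\log^C(e/\varepsilon)+\frac Cm .$$

*Remark 4.2.* For $R=1$, the condition $m\ge w^2$ follows from $\varepsilon\le1$. A single proxy reaches accuracy $a\in(0,1)$ once $m\ge C(1+w)^2a^{-2}\log^C(e/a)$. A pool of $N$ inputs has $w^2\le2\log(2N)$, and the whole unit ball has $w^2\le d$. For bounded activations, only the total $mR$ must reach this threshold, and each network needs width just $C/a$.

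**Necessity for every pool.** Below the threshold, the proxy prefers useless data to useful data. This happens even with one fixed validation input.

**Theorem 4.3 (Matching lower bound).** *Take $L=T=\eta=1$, $\sigma=\tanh$, and the square or cross-entropy loss. There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be any pool with $w>0$, let $m,R\ge1$, and let $\xi_\circ$ be a unit vector in a new coordinate direction. The goal is to maximize $g_1(\xi_\circ)$. There is a recipe $D_\circ$, supported on $(\xi_\circ,1)$, such that:*

1. *at infinite width, $D_\circ$ beats every unit-mass single-example recipe from $\mathcal X\times\{\pm1\}$ by at least $c\min\{1,w/\sqrt{mR}\}$;*
2. *with probability at least $c$, the proxy ranks one of those recipes strictly above $D_\circ$.*

*Hence, on the pool $\mathcal X\cup\{\xi_\circ\}$, we have $\mathbb E\,\mathcal E\ge\frac{c^2}2\min\{1,w/\sqrt{mR}\}$ for the score $g$. For the score $g^2$, we have $\mathbb E\,\mathcal E\ge c/m$ for every $R$.*

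**Failure for quadratic activation.** If the activation is not Lipschitz, a chosen input can make one neuron dominate the output.

**Theorem 4.4 (Quadratic networks need much wider proxies).** *Take $L=R=1$, $\sigma(s)=s^2$, the square loss and the score $g$. For every $T\ge1$ and every sufficiently small $\eta>0$, there is $c=c(T,\eta)>0$ such that the following holds. If $\mathcal X$ consists of unit vectors and $m\le c\,w^{2^{T+1}}$, then $\mathbb P(\mathcal E\ge1/4)\ge1/48$.*

For $N$ orthonormal inputs, uniform accuracy thus requires width at least of order $(\log N)^{2^T}$, compared with $\log N$ in Theorem 4.1.

**Fixed recipes and data influence.** The next result shows that this difference is invisible on fixed data. Write $\operatorname{dist}(D,D')=\sum_t\|\nu_t-\nu'_t\|_{\rm TV}$, where $\|\nu\|_{\rm TV}=|\nu|(\mathcal Z)$.

**Proposition 4.5.** *Let Assumption 3.1 hold, allowing also $\sigma(s)=s^2$. Fix $t\le T$, $z\in\mathcal Z$ and recipes $D,D'$, and suppress $t,z$. For all $m,R\ge1$,*
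$$\operatorname{Var}F_D\le\frac C{mR},\qquad|\mathbb EF_D-\bar F_D|\le\frac Cm,\qquad|\bar F_{D'}-\bar F_D|\le C\operatorname{dist}(D,D'),$$
$$\big\|(F_{D'}-F_D)-(\bar F_{D'}-\bar F_D)\big\|_{L^2}\le C\operatorname{dist}(D,D')\Big(\frac1{\sqrt{mR}}+\frac1m\Big).$$

Removing one of $N$ examples from full-batch training has an effect of size $O(1/N)$, which can be far below the output error $m^{-1/2}$. By the last bound, a proxy measures this effect with error $O(1/(N\sqrt m))$, however large $N$ is.

## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenges

The usual Tensor Program proof conditions each matrix on its products with finitely many vectors. As the recipe varies, these vectors can span $\mathbb R^m$, leaving no randomness to use. A direct net over the weights of $N$ examples has entropy of order $N$, while the true cost is $\log N$.

Backpropagation is also not Lipschitz in $\|\cdot\|$, because of the product $\sigma'(h)\odot b$. For fixed data, all coordinates of $b$ are polylogarithmic with high probability. Data chosen after the initialization can be aimed at individual neurons, so such a bound is no longer available.

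### 5.2 Proof Sketch

We write the trained network as a formula built from matrix products, coordinatewise maps and integrals against the $\nu_t$. An interpolation between widths $m$ and $2m$ bounds the bias by $C/m$ for every recipe (Appendix C).

For the fluctuations, we clip the formula at a polylogarithmic level and apply the Maurey–Pisier inequality. This reduces the problem to the Gaussian width of the set of gradients with respect to the initialization. We bound that width one operation at a time. Integrals cost nothing, since Gaussian width is unchanged by taking convex hulls. This is why the number of example weights does not appear.

Two errors remain: one from clipping, and one from large coordinates of the gradients. A sampling argument shows that the large coordinates have norm $\widetilde O(\sqrt\varepsilon)$, uniformly over recipes. This alone would give the rate $(mR)^{-1/4}$. However, the large coordinates are also few, so their $\|\cdot\|_1$ norm is $\widetilde O(\varepsilon)$. We show that both errors are controlled by this smaller quantity (Appendix D).

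## 6 Cross-Width Stability of Data Selection

Let $\Psi$ be a functional on bounded functions $\mathcal Z\to\mathbb R$ that is 1-Lipschitz in the supremum norm. Examples are the mean validation loss, the worst domain loss and its KL-regularized version. The proxy objective is $\widehat V(D)=\Psi(F_{T,D})$. For a freshly initialized target of width $M$, let $V_M(D)$ be $\Psi$ applied to its expected score function.

**Corollary 6.1 (Regret of a fresh target).** *Let $\mathcal D$ be any class of recipes. Suppose that $\widehat D\in\mathcal D$, chosen with full knowledge of the proxy, satisfies $\widehat V(\widehat D)\le\inf_{\mathcal D}\widehat V+\iota$. Under the hypotheses of Theorem 4.1, for every $M$,*
$$\mathbb E\,V_M(\widehat D)-\inf_{D\in\mathcal D}V_M(D)\le\iota+C\varepsilon\log^C(e/\varepsilon)+\frac Cm+\frac CM .$$

In particular, domain weights that are minimax optimal on the proxy remain nearly minimax optimal when they are frozen and used to train the target.

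Uniformity also covers rules that react to the model during training. Let $(\mathcal P_i)$ be finitely many empirical domain distributions. The KL-regularized rule of Anonymous (2026) is
$$\nu_t=\sum_i\pi_{t,i}\mathcal P_i,\qquad\pi_{t,i}\propto\exp\Big(\lambda\int\ell(g_t(\xi),y)\,d\mathcal P_i\Big).$$
Let $\bar\pi_t$ be the weights produced by the same rule with $\bar g$ in place of $g$.

**Corollary 6.2 (Adaptive domain weights).** *Under Assumption 3.1, with $R=1$ and $\phi=\ell$, for every $t\le T$,*
$$\sum_i|\pi_{t,i}-\bar\pi_{t,i}|\le2\lambda(1+C\lambda)^t\,\mathcal E .$$

The bound holds at every depth and does not depend on the number of domains.

## 7 Conclusion

At a fixed training horizon, the proxy size needed for reliable data selection under μP is set by the squared Gaussian width of the input pool. It does not grow with the number of weights being optimized.

**Limitations.** The constants grow quickly with depth and horizon, and Theorem 4.1 is a bound in expectation. The lower bounds use one hidden layer, and a polylogarithmic gap in the accuracy remains. ReLU, Adam and horizons that grow with the width are not covered.

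## A Comparison with Prior Work

| Work | Model | Training data | Guarantee |
|---|---|---|---|
| Yang & Littwin (2023) | Tensor programs | Fixed | Error $m^{-1/2+o(1)}$ |
| Wen et al. (2026) | Deep polynomial | Fixed | Central limit theorem |
| Altrock & Dereich (2026) | Deep nonlinear | Fixed | Uniform over test inputs |
| Anonymous (2026) | Shallow linear or quadratic | Fixed, or one reweighting rule | Error $\widetilde O(m^{-1/2})$ |
| This work | Deep nonlinear | All recipes at once | Error $\widetilde O((1+w)/\sqrt m)$, with a matching lower bound |

## B Technical Lemmas

**Lemma B.1 (Standard Gaussian tools).** *Let $G,G'$ be independent standard Gaussian vectors.*

1. *We have $\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2$. If $f_1,\dots,f_N$ are $A$-Lipschitz, then $\mathbb E\max_kf_k(G)^2\le2\max_k\mathbb Ef_k(G)^2+CA^2(1+\log N)$.*
2. *An $m\times m$ matrix with independent $N(0,1/m)$ entries satisfies $\mathbb P(\|W\|_{\rm op}>2+t)\le e^{-t^2/2}$.*
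3. *If centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$, then $\mathbb E\sup|X_a|\le2\,\mathbb E\sup|Y_a|+\sup\|X_a\|_{L^2}$.*
4. *For $j\ge0$, the set $\mathcal Z$ contains a $2^{-j}$-net $\mathcal Z_j$ with $\log|\mathcal Z_j|\le C(1+w)^24^j$.*
5. *Let $U$ be standard Gaussian with $n$ rows, and let $\mathcal T$ lie in the ball of radius 2. With probability at least $1-2e^{-t^2}$, $\sup_{x\in\mathcal T}\big|\|Ux\|-|x|\big|\le C(w(\mathcal T)+t)/\sqrt n$.*
6. *For a countable family of uniformly Lipschitz functions, $\mathbb E\sup_a|f_a(G)-\mathbb Ef_a(G)|\le\frac\pi2\,\mathbb E\sup_a|\nabla f_a(G)\cdot G'|$.*

Item 1 is Gaussian Poincaré and concentration. Items 2–4 follow from the Gaussian operator-norm bound, the Sudakov–Fernique inequality and Sudakov minoration (Vershynin, 2018). Item 5 is the matrix deviation inequality (Liaw et al., 2017). Item 6 is the Maurey–Pisier inequality (Pisier, 1986).

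**Notation.** Put $n=mR$, and split $\{1,\dots,n\}$ into $R$ blocks of size $m$, one for each network. After stacking the initial weights, $U$ has $n$ rows and each hidden matrix $W$ is block diagonal. The matrix $P$ replaces each coordinate by the mean over its block. We write $\|u\|_{(r)}$ for the root mean square of $u$ on block $r$. Scalar functions, including $|\cdot|$, act coordinatewise on neuron vectors.

Pad the inputs with two zero coordinates, and let $\mathbf e,\mathbf e'$ be the new basis vectors. Then $U\mathbf e$ serves as $v_0$, and $U\mathbf e'$ is a spare independent Gaussian vector.

Fix an odd regular function $\tau$ with $\tau(s)=s$ on $[-1,1]$, $0\le\tau'\le1$, and $\tau'=0$ outside $[-2,2]$. One obtains it by integrating a Gevrey bump function. For $K\ge2$, put $\tau_K(s)=K\tau(s/K)$. Then $|\tau_K(s)|\le\min\{|s|,2K\}$ and $|s-\tau_K(s)|\le(|s|-K)_+$. The derivatives of $\tau_K$ obey the same bounds as those of $\tau$.

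The functional $\operatorname{tail}_K(u)=\|(|u|-K/2)_+\|$ is 1-Lipschitz and satisfies
$$\|(|u|-K)_+\|\le\operatorname{tail}_K(u),\qquad\|(|u|-K)_+\|_1\le\operatorname{tail}_K(u)^2. \tag{1}$$
The second inequality holds because $|u_i|>K$ implies $|u_i|-K/2\ge1$.

**Definition B.2 (Formulas).** Let $B,\kappa\ge2$ and $M_k=(B(1+k))^{\kappa(1+k)}$. A *formula with parameter $B$* is a finite rooted tree whose nodes take values in $\mathbb R^n$. The values may depend on variables $z=(\xi,y),z'=(\xi',y'),\dots$ in $\mathcal Z$. The nodes are of five kinds:

- *Leaves:* $U\xi$, $U\mathbf e$, $U\mathbf e'$, $\mathbf 1$, $y\mathbf 1$ and $(\xi\cdot\xi')\mathbf 1$.
- *Linear nodes:* $Wc$, $W^\top c$ and $Pc$, where $c$ is the child.
- *Pointwise nodes:* $\psi(c_1,\dots,c_q)$, where $|\partial^\beta\psi(s)|\le M_{|\beta|}(1+|s|)^\kappa$ for all $\beta$.
- *Norm nodes:* $\tau_{B'}(P(c\odot c))$, where $2\le B'\le B$.
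- *Integral nodes:* $\int c\,d\nu(z)$, each binding its own variable.

A pointwise node is *Lipschitz* if the factor $(1+|s|)^\kappa$ can be dropped for $|\beta|\ge1$. It is *bounded* if that factor can be dropped for all $\beta$. A formula is *tame* if each pointwise node is either Lipschitz or a product $a\odot c$ in which $a$ is a bounded node.

An *assignment* $\alpha$ gives a value to each free variable. It also gives each integral node a finitely supported signed measure of total variation at most one. Every node is the root of a formula, and a supremum over $\alpha$ for that node ranges over all of its assignments.

The *observable* of $u$ is $F(u)=\langle\mathbf 1,u\rangle$. In Appendices C and D, constants depend only on the tree and on $\kappa$.

**Adjoints.** The root has adjoint $\mathbf 1$. If a node $s$ has adjoint $s^*$, then its child $c$ has adjoint
$$c^*=\begin{cases}A^\top s^*,&s=Ac,\\ \partial_c\psi\odot s^*,&s=\psi(\dots,c,\dots),\\ 2c\odot P\big(\tau_{B'}'(P(c\odot c))\odot s^*\big),&s\text{ a norm node},\\ s^*,&s\text{ an integral node}.\end{cases}$$
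Adjoints are again formulas, with a larger $\kappa$. Let $\int_s$ denote integration over the variables bound above $s$. By the chain rule, perturbing $s$ by $h$ changes $F(u)$ to first order by $\int_s\langle s^*,h\rangle$. In particular, the derivative in a direction $(U',W')$ of the weights is
$$dF[U',W']=\sum_{s=U\xi}\int_s\langle s^*,U'\xi\rangle+\sum_{s=Wc}\int_s\langle s^*,W'c\rangle+\sum_{s=W^\top c}\int_s\langle s^*,W'^\top c\rangle. \tag{2}$$
The first sum includes the leaves $U\mathbf e$ and $U\mathbf e'$.

## C Estimates for a Fixed Assignment

In this appendix there is one block, of size $n$, and we allow more general weights. Let $S$ be a symmetric matrix with entries in $[0,2/n]$. The entries of each $W$ are independent $N(0,S_{ij})$, and $P$ is replaced by $S$. Any fixed vector with entries in $[-1,1]$ may serve as a leaf. Norm nodes are expanded into pointwise and linear nodes.

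The first lemma is a quantitative form of the derivative bounds of Golikov & Yang (2022).

**Lemma C.1 (Coordinate moments).** *Allow measures of total variation at most $B$. For every formula $u$, every $p\ge2$, and every partial derivative $\partial$ of order $k\ge0$ in the entries of the hidden matrices,*
$$\|\partial u_i\|_{L^p}\le(B(p+k))^{C(1+k)} .$$

*Proof.* We induct on the tree, for all $p,k$ at once. The claim is immediate for leaves. Minkowski's inequality handles integrals and multiplication by $S$.

At a pointwise node, the case $k=0$ follows from polynomial growth. For $k\ge1$, the chain rule gives at most $(qk)^k$ terms. Each is a derivative of $\psi$ times at most $k$ derivatives of children, whose orders sum to $k$. Apply Hölder's inequality with exponent $2p$ for the first factor and $2pk$ for the others. Each term has $L^p$ norm at most $M_k(Bp)^C(B(2pk+k))^{2Ck}$, which has the required form.

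Now let $u=Wc$; the transposed case is identical. Put $f=\partial c$. Then $\partial u_i$ equals $\sum_jW_{ij}f_j$ plus at most $k$ derivatives of order $k-1$ of coordinates of $c$. We may assume that $p$ is even. Expand
$$\mathbb E\Big(\sum_jW_{ij}f_j\Big)^p=\sum_{j_1,\dots,j_p}\mathbb E\big[W_{ij_1}\cdots W_{ij_p}\,f_{j_1}\cdots f_{j_p}\big]$$
and integrate by parts in the displayed Gaussian factors. This gives a sum over at most $p^p$ partial matchings of $\{1,\dots,p\}$. A matched pair $\{l,l'\}$ contributes $S_{ij_l}\mathbf 1_{\{j_l=j_{l'}\}}$. An unmatched $l$ contributes $S_{ij_l}\,\partial/\partial W_{ij_l}$, acting on $f_{j_1}\cdots f_{j_p}$.

The rows of $S$ sum to at most 2, so for each matching the coefficients sum to at most $2^p$. The Leibniz rule distributes at most $p$ derivatives among the $p$ factors in at most $p^p$ ways. Hölder's inequality and the induction hypothesis now give
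$$\Big\|\sum_jW_{ij}f_j\Big\|_{L^p}\le2p^2\,(B(2p+k))^{C(k+2)} .\qquad\square$$

**Lemma C.2 (Variance).** *If $B=2$, then $\operatorname{Var}F(u)\le C/n$.*

*Proof.* By (2), $\nabla_WF$ is a finite sum of integrals of matrices of Frobenius norm $\|s^*\|\|c\|$. For $\nabla_UF$, the corresponding norms are at most $\|s^*\|/\sqrt n$. The entries of $W$ have variance at most $2/n$. Apply the Poincaré inequality and Lemma C.1. $\square$

The next proof adapts the interpolation of Guerra & Toninelli (2002).

**Lemma C.3 (Doubling the width).** *Let $u$ be a formula as in Definition B.2, with $B=2$, that does not use $\mathbf e'$. Let $F^{(m)}$ be its observable for one ordinary block of size $m$. Then $|\mathbb EF^{(2m)}-\mathbb EF^{(m)}|\le C/m$.*

*Proof.* Put $n=2m$. Let $\omega\in\{\pm1\}^n$ equal $+1$ on the first half and $-1$ on the second. For $\theta\in[0,1]$, use
$$S=(\mathbf 1\mathbf 1^\top+\theta\,\omega\omega^\top)/n .$$
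At $\theta=0$ we obtain $F^{(2m)}$. At $\theta=1$ we obtain the average of two independent copies of $F^{(m)}$.

Swapping the halves preserves the law of the model and reverses $\omega$. Thus $\mathbb E\langle\omega,c\rangle=0$ for every formula $c$ built from the leaves of Definition B.2. Lemma C.2, applied to $\omega\odot c$, gives
$$\|\langle\omega,c\rangle\|_{L^2}\le C/\sqrt n. \tag{3}$$
For $\theta<1$, the chain rule and Gaussian interpolation give
$$\frac d{d\theta}\mathbb EF=\sum_{s=Sc}\int_s\mathbb E\big[\langle\omega,s^*\rangle\langle\omega,c\rangle\big]+\sum_W\frac1{2n}\sum_{i,j}\omega_i\omega_j\,\mathbb E\,\partial_{ij}^2F,$$
where $\partial_{ij}=\partial/\partial W_{ij}$. The first sum is $O(1/n)$ by (3).

By (2), $\partial_{ij}F$ is a finite sum of integrals of terms $a_ib_j/n$, where $a,b$ are formulas. We bound the contribution of $(\partial_{ij}a_i)b_j$; that of $a_i\partial_{ij}b_j$ is symmetric.

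A node $Wc$ in $a$ contributes an integral of $J_{ii}c_j$ to $\partial_{ij}a_i$. A node $W^\top c$ contributes an integral of $J_{ij}c_i$. Here $J$ is the product of the Jacobians along the path from that node to the root of $a$. Its factors are hidden matrices, their transposes, $S$, and diagonal matrices whose diagonals are formulas. Hence $J$ maps formulas to formulas. With $\zeta=U\mathbf e'$,
$$\frac1{n^2}\sum_{i,j}\omega_i\omega_jJ_{ii}c_jb_j=\mathbb E_\zeta\langle\omega,\zeta\odot J\zeta\rangle\cdot\langle\omega,c\odot b\rangle,$$
$$\frac1{n^2}\sum_{i,j}\omega_i\omega_jJ_{ij}c_ib_j=\frac1n\langle\omega\odot c,J(\omega\odot b)\rangle .$$
The first expression has expectation $O(1/n)$ by (3), Jensen's inequality and Cauchy–Schwarz. The second has expectation $O(1/n)$ by Lemma C.1. Integrating over $\theta$ proves the claim. $\square$

## D A Uniform Master Theorem

We return to $R$ blocks. Let $\varepsilon=(1+w)/\sqrt n\le1$ and $B_0=4+2\log(1/\varepsilon)$.

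**Theorem D.1.** *Every tame formula $u$ with parameter $B\ge B_0$ satisfies*
$$\mathbb E\sup_\alpha|F(u_\alpha)-\mathbb EF(u_\alpha)|\le B^C\varepsilon .$$

### D.1 Bounded matrices and clipped formulas

Define
$$\Gamma=1+\sup_{\xi,\xi'\in\mathcal X\cup\{0,\mathbf e,\mathbf e'\}}\frac{\|U(\xi-\xi')\|}{|\xi-\xi'|+\varepsilon}.$$
Lemma B.1(5) gives $\mathbb E\Gamma^2\le C$. Every leaf has norm at most $2\Gamma$.

Let $\Pi$ project each matrix block, in Frobenius norm, onto the convex set $\{\|\cdot\|_{\rm op}\le B_0\}$. This map truncates singular values and is 1-Lipschitz. Call block $r$ *bad* if $\Pi$ changes one of its matrices. By Lemma B.1(2), this has probability at most $C\varepsilon^4$.

Let $A_r$ be one plus the largest operator norm in block $r$. Tame operations have linear growth. So, with either the original or the projected matrices,
$$\|u\|_{(r)}\le(BA_r)^C\Big(1+\sum_{\text{leaves }s}\int_s\|s\|_{(r)}\Big),$$
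where the integrals use the measures $|\nu|$. By Cauchy–Schwarz over blocks, projection changes $F(u_\alpha)$ by at most
$$B^C\,\Gamma\Big(\frac1R\sum_rA_r^{C}\mathbf 1_{\{r\text{ bad}\}}\Big)^{1/2}$$
for every $\alpha$. This has expectation at most $B^C\varepsilon$.

It therefore suffices to prove Theorem D.1 for the projected matrices, which we use from now on. The projection level remains $B_0$ when the parameter $B$ is increased. Every tame formula now satisfies $\sup_\alpha\|u_\alpha\|\le B^C\Gamma$.

For $K\ge B^\kappa$, form the *clipped formula* $u^K$ by inserting $\tau_K$ on every edge. An original node $s$ takes a new value $s^K$, and its parent receives $\tau_K(s^K)$.

On inputs with entries in $[-2K,2K]$, each operation is $K^C$-Lipschitz, and its output has all block norms at most $K^C$. For such an input $c$, we also have $\|(W-W')c\|\le2Kn^{-1/2}\|\sqrt m(W-W')\|_F$. Induction gives the following facts, even for measures of total variation up to $B$:

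- **(L1)** The vector $s^K$ is a $K^Cn^{-1/2}$-Lipschitz function, in $\|\cdot\|$, of the standard Gaussian coordinates $(U,\sqrt mW)$.
- **(L2)** Moving a free variable from $z$ to $z'$ changes $s^K$ by at most $K^C\Gamma(|z-z'|+\varepsilon)$.

### D.2 Uniform control of large coordinates

**Lemma D.2.** *Let $u$ be tame with parameter $B\ge B_0$. There is a level $K$ with $B^\kappa\le K\le B^C$ such that*
$$\rho:=\max_{\text{nodes }s}\ \sup_\alpha\Big(\|s-s^K\|+\operatorname{tail}_K(s)+\operatorname{tail}_K(s^K)\Big)$$
*satisfies $\mathbb E\rho^2\le B^C\varepsilon$.*

*Proof.* **Step 1: one assignment.** Allow total variation up to $B$. The bounds on $\tau_K$ are uniform in $K$. So, with the original matrices, Lemma C.1 applied to each block gives $\|s_i^K\|_{L^p}\le(Bp)^{C_0}$, where $C_0$ does not depend on $K$.

Take $p=B$ and $K=\max\{6B^{2C_0},B^\kappa\}$. Then
$$\mathbb E(|s_i^K|-K/2)_+^2\le(K/2)^{2-p}\,\mathbb E|s_i^K|^p\le K^23^{-B}\le K^2\varepsilon .$$
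Projection changes only non-leaf nodes on bad blocks, and their new block norms are at most $K^C$. Hence, with the projected matrices,
$$\mathbb E\operatorname{tail}_K(s^K)^2\le K^C\varepsilon. \tag{4}$$

**Step 2: a deterministic finite set of assignments.** We use Maurey's sampling argument at several scales, as in entropy bounds for convex hulls (Ball & Pajor, 1990). Put $J=\lceil\log_4(1/\varepsilon)\rceil$ and $n_j=4^{J-j}$. Let $p_j$ be a nearest-point map onto $\mathcal Z_j$.

Given $\nu$ with $\|\nu\|_{\rm TV}\le1$, draw independent pairs $(z_{j,i},\varsigma_{j,i})\in\mathcal Z\times\{-1,0,1\}$ with $\mathbb E[\varsigma_{j,i}\delta_{z_{j,i}}]=\nu$. Here $\delta_z$ is the point mass at $z$. Set
$$\hat\nu=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\varsigma_{j,i}\big(\delta_{p_jz_{j,i}}-\delta_{p_{j-1}z_{j,i}}\big),$$
omitting the subtracted term when $j=0$. The mean of $\hat\nu$ is the image of $\nu$ under $p_J$, and $\|\hat\nu\|_{\rm TV}\le2J+1\le B$.

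Suppose that $f:\mathcal Z\to\mathbb R^n$ satisfies $\|f\|\le A$ and $\|f(z)-f(z')\|\le A(|z-z'|+\varepsilon)$. Level $j$ contributes to $\int f\,d\hat\nu$ a standard deviation of at most $CA2^{-j}n_j^{-1/2}=CA2^{-J}$. The bias is also at most $CA2^{-J}$. Thus
$$\mathbb E_{\rm samples}\Big\|\int f\,d(\hat\nu-\nu)\Big\|\le CAB\sqrt\varepsilon. \tag{5}$$

Given $\alpha$, form $\hat\alpha$ by moving the free variables to $\mathcal Z_J$ and sampling independently at every integral node. All outcomes lie in a deterministic set $\mathcal N$, which does not depend on $\alpha$, with
$$\log|\mathcal N|\le C\sum_{j=0}^Jn_j(1+w)^24^j\le CB\,n\varepsilon .$$
For fixed weights, we claim that
$$\mathbb E_{\rm samples}\|s^K_{\hat\alpha}-s^K_\alpha\|\le K^C\Gamma\sqrt\varepsilon. \tag{6}$$
By (L2), moving the free variables costs at most this amount. For the measures, hold the free variables fixed and induct on the tree. Non-integral operations are Lipschitz. At an integral node, let $f$ and $\hat f$ be the clipped integrands before and after the inner measures are sampled. The error is at most
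$$\int\|\hat f-f\|\,d|\hat\nu|+\Big\|\int f\,d(\hat\nu-\nu)\Big\| .$$
The inner samples are independent of $\hat\nu$, so the induction hypothesis bounds the first term. The second is bounded by (L2) and (5). This proves (6).

**Step 3: all assignments.** By (6), for every realization of the weights,
$$\sup_\alpha\operatorname{tail}_K(s^K_\alpha)\le\max_{\hat\alpha\in\mathcal N}\operatorname{tail}_K(s^K_{\hat\alpha})+K^C\Gamma\sqrt\varepsilon .$$
Combining (4), (L1) and Lemma B.1(1) gives
$$\mathbb E\sup_\alpha\operatorname{tail}_K(s^K_\alpha)^2\le K^C\Big(\varepsilon+\frac{1+\log|\mathcal N|}n\Big)\le B^C\varepsilon .$$

**Step 4: the unclipped formula.** For each child $c$,
$$\|c-\tau_K(c^K)\|\le\|c-c^K\|+\operatorname{tail}_K(c^K). \tag{7}$$
All tame operations other than products are globally $B^C$-Lipschitz. For norm nodes, this holds because $\tau_{B'}'$ vanishes beyond $2B'$. At a product $a\odot c$, we have $|a|\le K$, so
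$$\|a\odot c-\tau_K(a^K)\odot\tau_K(c^K)\|\le K\|c-\tau_K(c^K)\|+2K\|a-\tau_K(a^K)\| .$$
Induction gives $\sup_\alpha\|s-s^K\|\le K^C\max_c\sup_\alpha\operatorname{tail}_K(c^K)$. Finally, $\operatorname{tail}_K(s)\le\operatorname{tail}_K(s^K)+\|s-s^K\|$. $\square$

### D.3 Gaussian width of a tame formula

Let $G\in\mathbb R^n$ be an independent standard Gaussian vector, and put
$$\operatorname{width}(u)=\mathbb E\sup_\alpha|\langle G,u_\alpha\rangle| .$$
The expectation is over both $G$ and the weights. The rules below for Lipschitz maps and convex hulls are classical (Bartlett & Mendelson, 2002). Products require Lemma D.2.

**Lemma D.3.** *If $u$ is tame with parameter $B\ge B_0$, then $\operatorname{width}(u)\le B^C\varepsilon$.*

*Proof.* We induct on the tree. Conditioning on $G$ gives $\operatorname{width}(U\xi)\le w/\sqrt n$. The other leaves have width at most $n^{-1/2}$. At an integral node, $\operatorname{width}(\int c\,d\nu)\le\operatorname{width}(c)$, because $\|\nu\|_{\rm TV}\le1$.

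Suppose that $s$ is an $A$-Lipschitz function of $(c_1,\dots,c_q)$. Condition on the weights and compare $\langle G,s\rangle$ with $A\sum_j\langle G_j,c_j\rangle$, where the $G_j$ are independent. Lemma B.1(3) gives
$$\operatorname{width}(s)\le2A\sum_j\operatorname{width}(c_j)+n^{-1/2}\,\mathbb E\sup_\alpha\|s\|. \tag{8}$$
This handles linear, Lipschitz and norm nodes.

For a product $a\odot c$, take $K$ from Lemma D.2 for $c$. Since $|a|\le K$, the vector $a\odot\tau_K(c)$ is a $3K$-Lipschitz function of $(a,c)$, so (8) applies to it. With $h=(|c|-K)_+$, the remainder satisfies
$$|\langle G,a\odot(c-\tau_K(c))\rangle|\le K\langle|G|,h\rangle\le KB\|h\|_1+K\|(|G|-B)_+\|\,\|h\| .$$
By (1), this is at most $K(B+1)\operatorname{tail}_K(c)^2+K\|(|G|-B)_+\|^2$. Lemma D.2 bounds the expected supremum of the first term by $B^C\varepsilon$. The second has expectation at most $CK\varepsilon$, because $B\ge B_0$. $\square$

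### D.4 Proof of Theorem D.1

Take $K$ and $\rho$ from Lemma D.2. All adjoints in this proof are those of the clipped formula $u^K$.

These adjoints are tame with parameter $K$. Indeed, every multiplier in the adjoint rules is a derivative of a Lipschitz node, a derivative of a clipping function, or a clipped input. Each of these is a bounded node. The adjoints also have all block norms at most $K^C$, since each Jacobian is block diagonal with operator norm at most $K^C$.

**Step 1: fluctuations of the clipped formula.** By (L1), Lemma B.1(6) applies to $F(u^K_\alpha)$. Let $(U',W')$ be an independent copy of the unprojected weights. The resulting Gaussian process is $dF[U',d\Pi(W)W']$.

The derivative $d\Pi(W)$ exists almost everywhere and is a contraction. So, given the weights, $W'$ has the law of $d\Pi(W)W'$ plus an independent centered Gaussian. Jensen's inequality yields
$$\mathbb E\sup_\alpha|F(u_\alpha^K)-\mathbb EF(u_\alpha^K)|\le\frac\pi2\,\mathbb E\sup_\alpha|dF[U',W']| .$$
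Expand the right side by (2), and bound each integral by the supremum of its integrand.

In a term $\langle s^*,W'c\rangle$, both vectors have block norms at most $K^C$. For two assignments, with values $(s^*,c)$ and $(\tilde s^*,\tilde c)$, the conditional variance of the increment is
$$\frac1{n^2m}\sum_r\big\|s_r^*c_r^\top-\tilde s_r^*\tilde c_r^\top\big\|_F^2\le\frac{K^C}n\big(\|s^*-\tilde s^*\|^2+\|c-\tilde c\|^2\big),$$
where the subscript $r$ denotes restriction to a block. Each term itself has conditional variance at most $K^C/n$. Lemmas B.1(3) and D.3 give
$$\mathbb E\sup_\alpha|\langle s^*,W'c\rangle|\le K^C\big(\operatorname{width}(s^*)+\operatorname{width}(c)+n^{-1/2}\big)\le B^C\varepsilon .$$
The transposed terms are identical. For $\langle s^*,U'\xi\rangle$, compare instead with $K^C(\langle G,s^*\rangle+n^{-1/2}G'\cdot\xi)$, where $G'$ is standard Gaussian in the input space. This gives the same bound. Hence
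$$\mathbb E\sup_\alpha|F(u_\alpha^K)-\mathbb EF(u_\alpha^K)|\le B^C\varepsilon. \tag{9}$$

**Step 2: clipping has a second-order effect.** Regard $u$ as a formula on the tree of $u^K$, with the identity in place of each inserted $\tau_K$. At each node $s$ of this tree, let $\Delta_s$ be the unclipped value minus the clipped value. By (7), $\|\Delta_s\|\le\rho$. At leaves, $\Delta_s=0$.

Write $\Delta_s$ as the linearization of the clipped operation, applied to the differences at its children, plus a remainder $r_s$. We claim that
$$\|r_s\|_1\le K^C\rho^2,\qquad\|r_s\|\le K^C\rho. \tag{10}$$
There are five cases.

- At linear and integral nodes, $r_s=0$.
- At a Lipschitz node, Taylor's theorem bounds $|r_s|$ coordinatewise by both $B^C\sum_c|\Delta_c|$ and $B^C\sum_c\Delta_c^2$.
- At a product, $r_s=\Delta_a\odot\Delta_c$ and $|\Delta_a|\le3K$.
- At a norm node, the map $c\mapsto\tau_{B'}(\|c\|_{(r)}^2)$ has first and second derivatives bounded by $CB$. So on block $r$, $|r_s|\le CB\min\{\|\Delta_c\|_{(r)},\|\Delta_c\|_{(r)}^2\}$.
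- At the clip above $c$, we have $r_s=c-\tau_K(c^K)-\tau_K'(c^K)\odot\Delta_c$. Thus $|r_s|\le(|c|-K)_++C\min\{|\Delta_c|,\Delta_c^2\}$, and (1) applies.

This proves (10). Unrolling the linear recursion for the differences gives the exact identity
$$F(u)-F(u^K)=\sum_s\int_s\langle s^*,r_s\rangle .$$
Apply Lemma D.2 to the tame formula $s^*$. It gives $K'\le B^C$ with $\mathbb E\sup_\alpha\operatorname{tail}_{K'}(s^*)^2\le B^C\varepsilon$. Moreover,
$$|\langle s^*,r_s\rangle|\le K'\|r_s\|_1+\operatorname{tail}_{K'}(s^*)\,\|r_s\| .$$
By (10) and Cauchy–Schwarz, $\mathbb E\sup_\alpha|F(u)-F(u^K)|\le B^C\varepsilon$. The difference of the means obeys the same bound. Together with (9), this proves the theorem. $\square$

## E Proofs of the Network Bounds and Applications

**Training as a formula.** Write $[a,b]=P(a\odot b)$, and let a tilde denote evaluation at the integration variable $\tilde z$. Unrolling the updates gives
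$$\begin{aligned}
h^1_t&=U\xi-\eta\sum_{k<t}\int\tilde\chi_k\,(\xi\cdot\tilde\xi)\,\tilde\delta^1_k\,d\nu_k,\\
h^l_t&=W^lx_t^{l-1}-\eta\sum_{k<t}\int\tilde\chi_k\,[\tilde x_k^{l-1},x_t^{l-1}]\,\tilde\delta_k^l\,d\nu_k,\\
b_t^{l-1}&=(W^l)^\top\delta_t^l-\eta\sum_{k<t}\int\tilde\chi_k\,[\tilde\delta_k^l,\delta_t^l]\,\tilde x_k^{l-1}\,d\nu_k,\\
v_t&=U\mathbf e-\eta\sum_{k<t}\int\tilde\chi_k\,\tilde x_k^L\,d\nu_k,\qquad g_t=[v_t,x_t^L].
\end{aligned}\tag{11}$$
Here $U$ and $W^l$ are the initial weights, and products of vectors are coordinatewise. Thus $F_{t,D}(z)$ is the observable of the formula $\phi(g_t,y\mathbf 1)$, with $B=2$ and a suitable $\kappa$. Its tree depends only on $L$ and $t$. The recipe enters only through the assignment.

*Proof of Proposition 4.5.* The variance bound follows from Lemma C.2 and the independence of the blocks. For $R=1$, the variance tends to zero and $F_D\to\bar F_D$ almost surely, so $\mathbb EF_D\to\bar F_D$. Summing Lemma C.3 over the widths $2^jm$ gives the bias bound. The mean does not depend on $R$.

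Let $H=F_{D'}-F_D$, and differentiate $F$ along the segment from $D$ to $D'$. An integral node $s=\int c\,d\nu_k$ contributes
$$\int_s\Big\langle s^*,\int c\,d(\nu_k'-\nu_k)\Big\rangle .$$
This is $\|\nu_k'-\nu_k\|_{\rm TV}$ times the observable of a formula at a valid assignment. Apply Lemmas C.1–C.3 to these formulas and integrate along the segment. With $\Delta=\operatorname{dist}(D,D')$, we obtain
$$|\mathbb EH|\le C\Delta,\qquad\operatorname{Var}H\le\frac{C\Delta^2}{mR},\qquad|\mathbb EH^{(2m)}-\mathbb EH^{(m)}|\le\frac{C\Delta}m .$$
The first bound passes to the limit. Summing the third over dyadic widths and adding the standard deviation gives the last claim. $\square$

*Proof of Theorem 4.1.* We first make (11) tame. Replace $[a,b]$ by
$$\tau_B\Big(\tfrac14\tau_B\big(P(a+b)^2\big)-\tfrac14\tau_B\big(P(a-b)^2\big)\Big),$$
where squares are coordinatewise. Apply $\tau_B$ to the factors $\chi$ and $\xi\cdot\tilde\xi$. Replace the score by $\phi(\tau_B(g),\tau_B(y))$, which is a bounded node by the chain rule.

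Since $\sigma'$ is bounded, each product now has a bounded node as a factor. The result is a tame formula with parameter $B$, and $\kappa$ does not depend on $B$. Call its observable $F^{\rm tame}$. By polarization, the two formulas agree on any block where all the clipped scalars have absolute value at most $B$.

For one block, set
$$\Lambda_t=2+\|v_t\|+\sum_l\|W_t^l\|_{\rm op}+\sup_{\xi\in\mathcal X}\|U_t\xi\|,$$
omitting the last term if $\sigma$ is bounded. The quantities $\|x_t^l\|$, $\|\delta_t^l\|$, $|g_t|$ and $|\chi_t|$ are at most $\Lambda_t^C$. Each $\nu_t$ has mass at most one, so the updates give $\Lambda_{t+1}\le\Lambda_t^C$. Hence all the clipped scalars and the score are at most $\Lambda_0^{C_1}$ in absolute value, for every recipe.

Gaussian concentration and Lemma B.1(2), (5) give $\mathbb P(\Lambda_0>C(1+t))\le Ce^{-t^2}$. For unbounded $\sigma$, this is where we use $m\ge w^2$.

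Choose $B=C\log^C(e/\varepsilon)\ge B_0$ so that $\mathbb P(\Lambda_0^{C_1}>B)\le\varepsilon^2$. Averaging over blocks and using Cauchy–Schwarz,
$$\mathbb E\sup_{D,z}|F-F^{\rm tame}|\le\mathbb E\Big[(\Lambda_0^{C_1}+B^C)\,\mathbf 1_{\{\Lambda_0^{C_1}>B\}}\Big]\le B^C\varepsilon .$$
Theorem D.1, applied to $F^{\rm tame}$, now gives $\mathbb E\sup_{D,z}|F-\mathbb EF|\le B^C\varepsilon$. Add the bias bound of Proposition 4.5 and sum over $t\le T$. $\square$

*Proof of Corollary 6.1.* Put $V_\infty(D)=\Psi(\bar F_{T,D})$. For every $D$, we have $|\widehat V(D)-V_\infty(D)|\le\mathcal E$. Proposition 4.5 gives $|V_M(D)-V_\infty(D)|\le C/M$. The regret is therefore at most $\iota+2\mathcal E+2C/M$. Apply Theorem 4.1. $\square$

*Proof of Corollary 6.2.* Let $e_t=\sum_i|\pi_{t,i}-\bar\pi_{t,i}|$. The measures used by the finite network form a recipe, so $\mathcal E$ bounds its error even though that recipe is random. By the Lipschitz bound in Proposition 4.5, the domain losses of the two trajectories differ at time $t$ by at most $\mathcal E+C\sum_{k<t}e_k$.

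The softmax with inverse temperature $\lambda$ is $2\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. Thus $e_t\le2\lambda(\mathcal E+C\sum_{k<t}e_k)$, and the claim follows by induction. $\square$

## F Proofs of the Lower Bounds

Let $Q(G)=\sup_{\xi\in\mathcal X}|G\cdot\xi|$. The Poincaré inequality gives $\operatorname{Var}Q\le\sup_\xi|\xi|^2\le\frac\pi2w^2$. Hence $\mathbb EQ^2\le3w^2$, and the Paley–Zygmund inequality gives
$$\mathbb P(Q\ge w/2)\ge1/12. \tag{12}$$

### F.1 Necessity for Every Pool

*Proof of Theorem 4.3.* For both losses, $\chi=o(g)-y$, where $o$ is odd and $|o(g)|\le|g|$. The *gain* of a recipe is $g_1(\xi_\circ)-g_0(\xi_\circ)$, averaged over the blocks. Put $\mu=\frac14\min\{1,w/\sqrt n\}$ and $a=\sigma(U\xi_\circ)\in\mathbb R^n$.

**Useless examples.** A step on $(\xi,y)$ with $\xi\in\mathcal X$ leaves $U\xi_\circ$ unchanged, since $\xi\perp\xi_\circ$. Its gain is therefore $y\langle a,\sigma(U\xi)\rangle$ plus a term that is odd in $v_0$. At infinite width, $g_0=0$, and $a$ is centered and independent of $U\xi$. So the limiting gain is zero.

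Let $\hat a$ be $a$ divided by its Euclidean norm. Restrict $U$ to the original coordinates, where it is independent of $a$, and write $U=\hat aG^\top+U^\perp$ with $G=U^\top\hat a$. Then $G$ is standard Gaussian and independent of $(a,U^\perp)$.

Choose $(\xi,y)\in\mathcal X\times\{\pm1\}$, as a function of $G$, so that $M:=y\,G\cdot\xi\ge Q(G)/2$. By (12), $M\ge w/4$ with probability at least $1/12$. Condition on such a $G$.

We have $yU\xi=M\hat a+\zeta$. Given $a$, the vector $\zeta=yU^\perp\xi$ is centered Gaussian with coordinate variances at most one. Put
$$f(\zeta)=\langle a,\sigma(M\hat a+\zeta)\rangle=y\langle a,\sigma(U\xi)\rangle .$$
Since $|a_i|\le1$, we have $M|\hat a_i|\ge\mu|a_i|$. Because $\sigma$ is odd and increasing,
$$f(\zeta)+f(-\zeta)=\frac1n\sum_i|a_i|\big[\sigma(\zeta_i+M|\hat a_i|)-\sigma(\zeta_i-M|\hat a_i|)\big]\ge2\mu Y,$$
where $Y=\frac1n\sum_ia_i^2\,\sigma'(|\zeta_i|+1)$.

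Now $Y\in[0,1]$ and $\mathbb E[Y\mid G]\ge2c_0$ for an absolute $c_0>0$. So $Y\ge c_0$ with conditional probability at least $c_0$. The event $Y\ge c_0$ is invariant under $\zeta\mapsto-\zeta$. Hence $f(\zeta)\ge c_0\mu$ with conditional probability at least $c_0/2$.

Given $U$, the term that is odd in $v_0$ is nonnegative with probability at least $1/2$. Altogether, with probability at least $p_0=c_0/48$, some useless example has proxy gain at least $c_0\mu$.

**A useful example.** Let $D_\circ$ put mass $\gamma$ on $(\xi_\circ,1)$. With independent standard Gaussians $v,h$, its limiting gain is
$$\mathbb E\big[(v+\gamma\sigma(h))\,\sigma(h+\gamma v\sigma'(h))\big]=\gamma\,\mathbb E\big[\sigma(h)^2+\sigma'(h)^2\big]+O(\gamma^2).$$
This is at least $c_1\gamma$ for small $\gamma$.

At finite width, neuron $i$ changes its contribution by at most $\gamma|\chi|(1+v_i^2)$. On block $r$, we have $|\chi|\le1+\|v_0\|_{(r)}$. So the proxy gain has expected absolute value at most $C\gamma$.

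Take $\gamma=c_2\mu$ with $c_2$ small. By Markov's inequality, the proxy gain of $D_\circ$ is below $c_0\mu$ except with probability $p_0/2$. This proves claims 1 and 2.

When the ranking is reversed, $2\mathcal E$ is at least the limiting gap, which gives the first bound on $\mathbb E\,\mathcal E$. For the second, $\bar g_0=0$, while $\mathbb Eg_0(\xi_\circ)^2=\mathbb E\sigma(h)^2/m$. $\square$

### F.2 Quadratic Activation

*Proof of Theorem 4.4.* Train on $(\xi,1)$ at every step, and write $u_{t,i}=(U_t\xi)_i$ and $a_t=\eta(1-g_t(\xi))$. Since $|\xi|=1$,
$$v_{t+1,i}=v_{t,i}+a_tu_{t,i}^2,\qquad u_{t+1,i}=u_{t,i}(1+2a_tv_{t,i}).$$
The limit $\bar g_t(\xi)$ does not depend on the unit vector $\xi$. It is a polynomial in $\eta$ that vanishes at $\eta=0$. So, for small $\eta$, we have $|\bar g_t(\xi)|\le1/4$ for all $t\le T$.

Choose $\xi$ using only the first row of $U_0$. By (12), with probability at least $1/24$ we can arrange that $|u_{0,1}|\ge w/4$ and that $v_{0,1}\ge0$. The other pairs $(u_{0,i},v_{0,i})$ remain independent standard Gaussians.

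Suppose that $|g_t(\xi)|\le1/2$ for all $t\le T$. Then $a_t\in[\eta/2,3\eta/2]$, and $v_{t,1}\ge0$ throughout. The quantity $q_t=v_{t,1}u_{t,1}^2$ satisfies
$$q_1\ge a_0u_{0,1}^4,\qquad q_{t+1}\ge a_tu_{t,1}^2\,(2a_tv_{t,1}u_{t,1})^2\ge\tfrac12\eta^3q_t^2 .$$
Hence $q_T\ge c'w^{2^{T+1}}$ for some $c'=c'(T,\eta)>0$.

For $i\ge2$, the same bounds on $a_t$ give $|v_{T,i}|u_{T,i}^2\le H(|u_{0,i}|+|v_{0,i}|)$, where $H$ is a fixed polynomial with nonnegative coefficients. By Markov's inequality, $m^{-1}\sum_{i\ge2}H(|u_{0,i}|+|v_{0,i}|)\le C$ with conditional probability at least $1/2$.

On the intersection of these events, $g_T(\xi)\ge c'w^{2^{T+1}}/m-C$. This exceeds $1/2$ when $m\le c\,w^{2^{T+1}}$ with $c=c'/(C+1)$, a contradiction. So, with probability at least $1/48$, some $t\le T$ has $|g_t(\xi)|>1/2$, and then $\mathcal E\ge1/4$. $\square$
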